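# Optimal Spectral-Norm Oracle Factors for Choosing Among Sparse Covariance Estimates from High-Dimensional Compositional Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Covariance estimators for compositional data are tuned and compared on held-out compositions, although their target is the covariance matrix of a latent basis. We determine how closely the best of $J$ candidate estimates can be matched under the spectral norm. Suppose that the candidates are supported on a common graph of fixed maximum degree $d\ge2$, that the centered log-ratios have bounded fourth moments, and that $n,p\to\infty$ with $\log(pJ)/n\to0$. No structure is imposed on the true covariance matrix. The optimal worst-case factor in the oracle inequality is then exactly $1+d/\sqrt{d-1}$ for rules that select a candidate, and exactly $1+d/(2\sqrt{d-1})$ for unrestricted estimators. We approach these factors by a local validation rule and a one-step correction, and we obtain matching lower bounds from nearly Ramanujan graphs. For Gaussian data with an $s$-sparse true covariance matrix, where $\log^3p\ll s\le\min\{p,\sqrt{n\log p}\}$, any smaller factor forces an additive remainder of order at least $s/\sqrt{n\log p}$.

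## 1. Introduction

Compositional data record the shares of a total, such as the market shares of products or the relative abundances of microbial taxa. The associations of interest are usually those among the unobserved absolute amounts, which form the basis (Aitchison 1982). Several estimators of a sparse basis covariance matrix $\Sigma$ are available, including composition-adjusted thresholding (Cao, Lin, and Li 2019) and its robust versions (He et al. 2021; Li et al. 2023). An analyst must choose a method and its tuning parameters using only compositions.

Li et al. (2023) addressed this choice for their M-COAT estimator. Assuming a sparse $\Sigma$ and an elliptical distribution, they compared cross-validation with an oracle that knows $\Sigma$. Their comparison uses the Frobenius norm, as do those of Bickel and Levina (2008) and Boileau et al. (2023) for ordinary data. However, it is the spectral norm that controls eigenvalues and principal components. For ordinary data, Cai and Liu (2011) obtained a spectral rate for cross-validated adaptive thresholding, and Fang, Wang, and Feng (2016) studied spectral validation numerically. We know of no spectral-norm oracle inequality for the basis covariance matrix.

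In this article, we ask for the smallest $C$ such that some rule guarantees

$$\|\hat\Sigma-\Sigma\|_2\le C\min_{1\le j\le J}\|S_j-\Sigma\|_2+o_p(1)\tag{1}$$

for given candidates $S_1,\dots,S_J$. We assume sparsity of the candidates, which the analyst can check, and leave $\Sigma$ arbitrary. Write

$$\theta_d=\frac{d}{2\sqrt{d-1}}.$$

Our main result concerns the worst case over candidates on a common graph of fixed maximum degree $d\ge2$, under bounded fourth moments, as $n,p\to\infty$ with $\log(pJ)/n\to0$. The optimal factor is $1+2\theta_d$ if $\hat\Sigma$ must be one of the candidates, and $1+\theta_d$ if it may be any matrix. Under the Frobenius norm, by contrast, the factor tends to one.

The loss is not only a consequence of nonidentifiability. In a wide range of sparsity levels $s$, given in Theorem 4, it persists for Gaussian data with an identifiable $\Sigma$, unless the remainder in (1) is allowed to come within a factor of order $\log p$ of the estimation rate $s\sqrt{\log p/n}$. Nor is the loss confined to compositions. If only coordinatewise fourth moments are bounded and $n=o(p^2)$, the same two factors are optimal when the basis itself is observed.

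The closest earlier results concern density estimation in total variation. There the minimum distance method has factor 3 (Yatracos 1985; Devroye and Lugosi 2001), and the optimal factors for selection and for unrestricted estimation are 3 and 2 (Bousquet, Kane, and Moran 2019). Our formulas give these values at $d=2$. We borrow from this literature the idea of comparing each pair of candidates through one linear functional; see also Mahalanabis and Štefankovič (2008) and Goldenshluger (2009). The difficulty here is that the natural functional, the variance along a leading eigenvector of $S_j-S_l$, is generally not determined by the law of the compositions. We replace it by a local functional and determine the exact cost of doing so. The number $2\sqrt{d-1}$ in the answer is the Alon–Boppana bound of spectral graph theory (Nilli 1991).

Section 2 describes the framework and the two procedures. Section 3 presents the oracle inequalities and lower bounds, and Section 4 concludes. The proofs follow as supplementary materials.

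## 2. Methodology

We set up the problem in Section 2.1, define the selection rule in Section 2.2, and introduce the correction in Section 2.3.

### 2.1. The Compositional Framework

Let $\mathbf W\in(0,\infty)^p$ be the basis, and let $\mathbf Y=\log\mathbf W$ have covariance matrix $\Sigma$. We observe $n$ independent copies of the composition $\mathbf X=\mathbf W/\sum_uW_u$. Put $e=p^{-1/2}\mathbf 1$ and $A=I-ee^T$. Observing $\mathbf X$ is equivalent to observing the centered log-ratio (clr) vector $\mathbf Z=A\mathbf Y$, whose covariance matrix is $\Gamma=A\Sigma A$.

We measure tails by

$$\kappa_N^2=\sup\big\{E\{v^T(\mathbf Z-E\mathbf Z)\}^4:\ \|v\|=1,\ v\text{ has at most }N\text{ nonzero entries}\big\}.$$

Our only distributional assumption is that $\kappa_1$ is finite, which is the moment condition of Li et al. (2023). Minkowski's inequality gives $\kappa_N\le N\kappa_1$. In the elliptical model $\mathbf Y=E\mathbf Y+u\Sigma^{1/2}\xi$, with $\xi$ standard normal and independent of $u$ and with $Eu^2=1$, one also has $\kappa_N\le(3Eu^4)^{1/2}\|\Sigma\|_2$ for all $N$.

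The candidates $S_1,\dots,S_J$, $J\ge2$, are fixed symmetric matrices. If they come from an independent training sample, our upper bounds apply conditionally on that sample. The oracle error is

$$\mathrm{OPT}=\min_j\|S_j-\Sigma\|_2.$$

An *estimator* is any matrix-valued, possibly randomized, function of the compositions and the candidates. A *selector* is an estimator that always returns a candidate.

A symmetric matrix is *supported on* a graph $G$ with vertices $1,\dots,p$ if its nonzero off-diagonal entries lie on edges of $G$. Its diagonal is unrestricted. For an integer $k\ge1$, let $B_i$ be the ball of radius $k$ around vertex $i$, and define

$$\|X\|_{G,k}=\max_i\|X_{B_iB_i}\|_2.$$

Thus $\|X\|_{G,k}$ is the maximum of $|v^TXv|$ over unit vectors $v$ supported in a ball.

### 2.2. The Proposed Validation Rule

Form the differences $D_i=(\mathbf Z_{2i}-\mathbf Z_{2i-1})/\sqrt2$ and take $L\le n/2$ disjoint blocks of them, each of size $\lfloor n/(2L)\rfloor$. For a vector $v$, let $\hat q(v)$ be the median of the block averages of $(v^TD_i)^2$. This is the median-of-means estimator of $v^T\Gamma v$. Define $\hat\Gamma$ entrywise in the same way from the products $D_{iu}D_{iu'}$.

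Let $G_{jl}$ be the graph of the nonzero off-diagonal entries of $S_j-S_l$. Among unit vectors supported in a radius-$k$ ball of $G_{jl}$, choose $v_{jl}=v_{lj}$ to maximize $|v^T(S_j-S_l)v|$. This takes $p$ small eigenvalue computations and does not use the held-out data. We select

$$\hat\jmath\in\arg\min_jR_j,\qquad R_j=\max_{l\ne j}\big|v_{jl}^TAS_jAv_{jl}-\hat q(v_{jl})\big|.\tag{2}$$

Local vectors are useful for two reasons. They are nearly orthogonal to $e$, so the clr transformation hardly affects them. They also involve few coordinates, so coordinatewise moments control their variability.

### 2.3. A One-Step Correction

Suppose that all differences $S_j-S_l$ are supported on one graph $G$, whose radius-$k$ balls have at most $N$ vertices. Set

$$\theta=\cosh\big(k^{-1}\operatorname{arccosh}\sqrt N\big).\tag{3}$$

Choose matrices $P_+$ and $P_-$, each a sum of positive semidefinite matrices supported on blocks $B_i\times B_i$, such that $M=P_+-P_-$ satisfies

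$$M_{uu'}=1\ \text{ on the diagonal and edges of }G,\qquad \operatorname{diag}(P_++P_-)=\theta\mathbf 1.\tag{4}$$

This is a semidefinite feasibility problem, and Lemma 3 shows that it always has a solution. With $\circ$ denoting the entrywise product, the corrected estimator is

$$\tilde\Sigma=S_{\hat\jmath}+M\circ(\hat\Gamma-AS_{\hat\jmath}A).\tag{5}$$

The correction is a form of covariance tapering (Furrer and Bengtsson 2007). Unlike a positive semidefinite taper, $M$ may be indefinite, and $\tilde\Sigma$ need not be positive definite.

**Algorithm 1: Local validation and correction.**

- *Input.* Held-out compositions, candidates $S_1,\dots,S_J$, a radius $k$, and a number of blocks $L$.
- *Step 1.* Compute the vectors $v_{jl}$ and select $\hat\jmath$ by (2).
- *Step 2 (optional).* Solve (4) and compute (5).
- *Output.* $S_{\hat\jmath}$ or $\tilde\Sigma$.

Neither step requires knowledge of the moments or of the sparsity of $\Sigma$.

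## 3. Theoretical Properties

We give finite-sample upper bounds in Section 3.1 and identify the optimal factors in Section 3.2. Section 3.3 treats a sparse $\Sigma$, and Section 3.4 gives the comparison with the Frobenius norm.

### 3.1. Oracle Inequalities

With $\theta$ as in (3), put $\omega=3\theta N\sqrt{d+1}/p$, and let $0<\delta<1$.

**Theorem 1.** Suppose that each $G_{jl}$ has maximum degree at most $d$ and radius-$k$ balls with at most $N$ vertices. Suppose also that $\omega<1$ and $8\log(J^2/\delta)\le L\le n/2$. Then, for every $\Sigma$, with probability at least $1-\delta$,

$$\|S_{\hat\jmath}-\Sigma\|_2\le\Big(1+\frac{2\theta}{1-\omega}\Big)\mathrm{OPT}+\frac{12\,\theta\kappa_N}{1-\omega}\sqrt{\frac Ln}.$$

**Theorem 2.** Suppose that all differences $S_j-S_l$ are supported on one graph with maximum degree at most $d$ and radius-$k$ balls with at most $N$ vertices. Suppose also that $\omega<1$ and $8\log\{(J^2+p^2)/\delta\}\le L\le n/2$. Then, for every $\Sigma$, with probability at least $1-\delta$,

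$$\|\tilde\Sigma-\Sigma\|_2\le\Big(1+\theta\,\frac{1+\omega}{1-\omega}\Big)\mathrm{OPT}+6\,\theta N\kappa_1\frac{1+\omega}{1-\omega}\sqrt{\frac Ln}.$$

The choice $k=1$ and $N=d+1$ gives $\theta=\sqrt{d+1}$ and $\omega=3(d+1)^2/p$. Hence factors of order $\sqrt d$ are available for $d$ up to a small multiple of $\sqrt p$.

Larger radii sharpen the constant. For $d\ge2$ we may always take $N=(2k+1)(d-1)^k$. The inequalities $\operatorname{arccosh}x\le\log(2x)$ and $\cosh(a+b)\le\exp(b)\cosh a$, for $b\ge0$, then give

$$\theta\le(8k+4)^{1/(2k)}\,\theta_d,\tag{6}$$

and the right side tends to $\theta_d$ as $k\to\infty$. The bounds also improve for graphs whose balls grow slowly. For banded candidates, $N$ is linear in $k$ and $\theta\to1$.

### 3.2. Lower Bounds and the Optimal Factors

Let $G$ be a $d$-regular graph on $p$ vertices, $d\ge2$. Suppose that its adjacency matrix has norm at most $\mu$ on $e^\perp$, where $0<\mu\le d$. Let $Q$ be the adjacency matrix divided by $\mu$, and put $\beta=d/\mu$. Then

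$$Qe=\beta e,\qquad\|AQA\|_2\le1.$$

The lower bounds use just two candidates, $S_\pm=I\pm tQ$. Write $F=1+2\beta$ when the rule under consideration is a selector, and $F=1+\beta$ when it is an arbitrary estimator.

**Theorem 3.**

(a) Let $t=1/\{2(1+\beta)\}$. For every $n$ and every rule $\hat\Sigma$, there is a Gaussian law of $\mathbf Y$, with the spectrum of $\Sigma$ in $[1/2,3/2]$, such that $\mathrm{OPT}=t$ and

$$P\big(\|\hat\Sigma-\Sigma\|_2\ge F\cdot\mathrm{OPT}\big)\ge1/2.$$

(b) If the rule observes $\mathbf Y_1,\dots,\mathbf Y_n$, statement (a) still holds with $1/2$ replaced by $(1-n/p^2)/2$ in the probability bound, and with the Gaussian law replaced by a centered law satisfying $\max_uEY_u^4\le7$.

(c) Let $0<\delta<1/2$ and $t=\{\log(1/(2\delta))/(2n)\}^{1/2}$, and suppose that $\beta t\le1/2$. For every estimator based on compositions, there is a law with $\kappa_p^2\le15$ and $\mathrm{OPT}=0$ such that $P(\|\hat\Sigma-\Sigma\|_2\ge\beta t)\ge\delta$.

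To state the main conclusion, fix $d\ge2$ and $\kappa\ge3$. Call $C$ *attainable* if there is a rule such that, for every $\varepsilon>0$,

$$\sup P\big(\|\hat\Sigma-\Sigma\|_2>C\cdot\mathrm{OPT}+\varepsilon\big)\to0$$

whenever $n,p\to\infty$ and $\log(pJ)/n\to0$. The supremum is over all laws with $\kappa_1\le\kappa$ and all lists of $J$ candidates supported on a common graph of maximum degree at most $d$.

**Corollary 1 (Optimal factors).** The infimum of the attainable factors is

$$1+\frac d{\sqrt{d-1}}\quad\text{for selectors},\qquad 1+\frac d{2\sqrt{d-1}}\quad\text{for arbitrary estimators}.$$

Part (c), applied to the graphs used to prove Corollary 1, shows that the remainder in Theorem 1 also has the optimal order $\sqrt{d\log(1/\delta)/n}$. This holds when $\kappa_N$ is bounded, $\omega\le1/2$, $\delta\le\min(1/4,1/J)$, and $L$ is as small as the theorem allows.

If $\mathbf Y$ were observed and had bounded fourth moments in every direction, we could use leading eigenvectors of $S_j-S_l$ in (2) and omit $A$. The proof of Theorem 1 would then give the classical factor 3. Parts (a) and (b) show that losing either advantage raises the factor to $1+2\theta_d$, provided $n=o(p^2)$ in the second case.

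The same argument measures how sensitive estimation is to the sparsity assumption on which identification rests.

**Corollary 2.** Fix $r\ge1$, and replace the finite list by the set of all symmetric matrices with at most $r$ nonzero off-diagonal entries in each row. Let $\mathrm{OPT}$ be the spectral distance from $\Sigma$ to this set, and define attainability as above with $\log p/n\to0$. The infimum of the factors attainable by arbitrary estimators lies between $1+\theta_{2r}$ and $1+2\theta_{2r}$.

Thus a departure from sparsity is amplified, in the worst case, by a factor of order $\sqrt r$. The estimator used for Corollary 2 is not claimed to be computationally efficient.

*Remark.* A factor of order $\sqrt d$ is needed even on an actual thresholding path. Fix $d$ and $\beta$, let $t=1/(2\beta)$, and compare the centered Gaussian laws with $\Sigma^1=I+tQ$ and $\Sigma^0=I+tAQA$. They generate identically distributed compositions. Threshold the off-diagonal entries of a training estimate of $\Gamma$. Let the grid contain one vanishing level that dominates the entrywise error for $\Sigma^1$, and one level that removes all off-diagonal entries. Then $\mathrm{OPT}=o_p(1)$ under $\Sigma^1$, and $\mathrm{OPT}\le t+o_p(1)$ under $\Sigma^0$. Any rule satisfying (1) under both laws must converge to $\Sigma^1$. Its error under $\Sigma^0$ is therefore $\beta t+o_p(1)$, which forces $C\ge\beta$.

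### 3.3. Sparse and Identifiable Covariance Matrices

Theorem 3(a) uses two dense matrices with the same $\Gamma$. Among matrices with at most $s<p/6$ nonzero entries per row, $\Gamma$ determines $\Sigma$, by (9) below. One might therefore hope that the obstruction disappears on this class. The next theorem shows that it remains.

**Theorem 4.** There are absolute constants $C_0,c_0>0$ with the following property. Let $G$, $\beta$ and $F$ be as in Section 3.2, let $0<\gamma<1$, and let $s$ be an integer with

$$C_0\gamma^{-2}\beta^2\log^3p\le s\le\min\{p,\sqrt{n\log p}\}.$$

Then there is a $t>0$ such that, for the candidates $S_\pm$ and every rule $\hat\Sigma$,

$$P\Big(\|\hat\Sigma-\Sigma\|_2\ge(1-\gamma)F\cdot\mathrm{OPT}+\frac{c_0\gamma s}{\sqrt{n\log p}}\Big)\ge\frac13$$

for some Gaussian law whose $\Sigma$ has at most $s$ nonzero entries per row and spectrum in $[1/2,3/2]$.

A slightly larger remainder makes validation unnecessary. On the class in Theorem 4, take $L\asymp\log p$. By (7) and (9) below, $\|\hat\Gamma-\Sigma\|_{\max}\le\lambda$ with high probability, for some $\lambda\asymp\sqrt{\log p/n}+s/p$. Hard thresholding at $\lambda$ then has spectral error at most $2s\lambda$. The candidate nearest to the thresholded matrix has error at most $\mathrm{OPT}+4s\lambda$.

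Consequently, when $d$ is fixed, $s$ is in the range of Theorem 4, and $s/p\lesssim\sqrt{\log p/n}$, the transition is abrupt. Remainders of smaller order than $s/\sqrt{n\log p}$ require essentially the factors of Corollary 1. A remainder of order $s\sqrt{\log p/n}$ permits factor one.

### 3.4. Comparison with the Frobenius Norm

Let $\bar\Gamma$ be the average of all $D_iD_i^T$, and let $\check\jmath$ minimize $\|AS_jA-\bar\Gamma\|_F$. This is a centered version of the criterion of Li et al. (2023).

**Proposition 1.** Suppose that all differences $S_j-S_l$ are supported on one graph of maximum degree at most $d$, that $\phi^2=2(d+1)/p\le1/2$, and that $n\ge2$. Then, for every $\Sigma$,

$$E\,\frac{\|S_{\check\jmath}-\Sigma\|_F}{\sqrt p}\le\frac{1+\phi}{1-\phi}\min_j\frac{\|S_j-\Sigma\|_F}{\sqrt p}+10\kappa_1\sqrt{\frac{d+1}n}.$$

The clr transformation removes a matrix of rank at most two. For a sparse difference of candidates, that matrix carries little of the Frobenius norm, but it can carry the leading eigenvalue.

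## 4. Conclusion

We have found the optimal worst-case spectral-norm factors for competing with candidates on a common graph of fixed degree, using compositions with bounded fourth moments. Local comparisons approach the factor for selection, and one tapered correction approaches the factor for unrestricted estimation.

The exact constants are asymptotic. Approaching them requires large $k$, and under coordinatewise moments alone our remainders grow with the ball size $N$. The best dependence on $N$, the exact constant in Corollary 2, and the logarithmic window in Section 3.3 remain open.

## Supplementary Materials: Proofs

### S.1. Preliminary Bounds

For a unit vector $v$ with at most $N$ nonzero entries, $E(v^TD_i)^2=v^T\Gamma v$ and $E(v^TD_i)^4\le2\kappa_N^2$. Similarly, $ED_{iu}^2D_{iu'}^2\le2\kappa_1^2$. Each block has at least $n/(4L)$ terms. By Chebyshev's inequality, a block average is more than two standard deviations from its mean with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the blocks with probability at most $\exp(-L/8)$. Hence each of the bounds

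$$|\hat q(v)-v^T\Gamma v|\le\varepsilon_N:=6\kappa_N\sqrt{L/n},\qquad|\hat\Gamma_{uu'}-\Gamma_{uu'}|\le\varepsilon_1\tag{7}$$

fails with probability at most $\exp(-L/8)$.

The first lemma bounds the global norm by local norms, with arbitrary signs and weights. Chebyshev polynomials are a classical tool for relating spectra to graph distances (Lubotzky, Phillips, and Sarnak 1988). Qualitative localization of operator norms was studied by Chen et al. (2008).

**Lemma 1.** Suppose that the radius-$k$ balls of $G$ have at most $N$ vertices. Every symmetric $\Delta$ supported on $G$ satisfies $\|\Delta\|_2\le\theta\|\Delta\|_{G,k}$.

*Proof.* If $\|\Delta\|_{G,k}=0$, then $\Delta=0$. Otherwise, rescale so that $\|\Delta\|_{G,k}=1$. Let $T_k$ be the Chebyshev polynomial of degree $k$. Let $\Delta_i$ be obtained from $\Delta$ by setting to zero all entries outside $B_i\times B_i$.

A walk of length at most $k$ from $i$ stays in $B_i$. Therefore the $i$th columns of $T_k(\Delta)$ and $T_k(\Delta_i)$ agree and are supported in $B_i$. Since $\|\Delta_i\|_2\le1$ and $|T_k|\le1$ on $[-1,1]$, this column has Euclidean norm at most 1. Its $\ell_1$ norm is thus at most $\sqrt N$.

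The spectral norm of a symmetric matrix is at most its largest column $\ell_1$ norm. Since $\|\Delta\|_2\ge1$ and $|T_k|$ is even,

$$\cosh(k\operatorname{arccosh}\|\Delta\|_2)=T_k(\|\Delta\|_2)\le\|T_k(\Delta)\|_2\le\sqrt N.$$

This is the assertion. ∎

**Lemma 2.** If, in addition, $G$ has maximum degree at most $d$, then

$$\theta\|\Delta-A\Delta A\|_{G,k}\le\omega\|\Delta\|_2.\tag{8}$$

*Proof.* Each entry of $\Delta-A\Delta A$ is a row mean plus a column mean minus the grand mean of $\Delta$. As in Proposition 1 of Cao, Lin, and Li (2019), it follows that

$$\|\Delta-A\Delta A\|_{\max}\le\frac3p\max_u\sum_{u'}|\Delta_{uu'}|.\tag{9}$$

A row has at most $d+1$ nonzero entries, so its $\ell_1$ norm is at most $\sqrt{d+1}\|\Delta\|_2$. Finally, $\|X\|_{G,k}\le N\|X\|_{\max}$ for every $X$. ∎

**Lemma 3.** Problem (4) has a solution. Every solution satisfies $\|M\circ X\|_2\le\theta\|X\|_{G,k}$ for all symmetric $X$.

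*Proof.* Let $\Pi$ set to zero the entries outside the diagonal and edges of $G$. Let $\mathcal C$ be the convex cone generated by the pairs

$$\big(\pm\Pi(vv^T),\ v\circ v\big),$$

where $v$ ranges over unit vectors supported in a ball. The generators form a compact set. Their convex hull excludes the origin, because the coordinates of $v\circ v$ sum to one. Hence $\mathcal C$ is closed. Problem (4) is solvable if $(\Pi(\mathbf 1\mathbf 1^T),\theta\mathbf 1)\in\mathcal C$.

Suppose that this fails. By separation, there are a symmetric $\Delta$ supported on $G$ and a vector $y$ such that

$$|v^T\Delta v|\le\sum_uy_uv_u^2\ \text{ for all }v\text{ supported in a ball},\qquad\mathbf 1^T\Delta\mathbf 1>\theta\sum_uy_u.$$

Coordinate vectors show that $y\ge0$. Increasing $y$ slightly preserves both inequalities, so we may assume $y>0$. Put $\Delta'_{uu'}=\Delta_{uu'}/\sqrt{y_uy_{u'}}$. The first inequality says that $\|\Delta'\|_{G,k}\le1$, so $\|\Delta'\|_2\le\theta$ by Lemma 1. Evaluating the quadratic form of $\Delta'$ at $(\sqrt{y_u})_u$ gives $\mathbf 1^T\Delta\mathbf 1\le\theta\sum_uy_u$, a contradiction.

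Any solution can be written as $M=\sum_a\pm v_av_a^T$, where each $v_a$ is supported in a ball and $\sum_av_a\circ v_a=\theta\mathbf 1$. For a unit vector $x$,

$$|x^T(M\circ X)x|\le\sum_a|(v_a\circ x)^TX(v_a\circ x)|\le\|X\|_{G,k}\sum_a\|v_a\circ x\|^2=\theta\|X\|_{G,k}.\qquad∎$$

### S.2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* With probability at least $1-\delta$, the first bound in (7) holds for all $v_{jl}$. Let $j_*$ attain $\mathrm{OPT}$. Since $\|A\|_2=1$, we have $R_{j_*}\le\mathrm{OPT}+\varepsilon_N$.

Put $\Delta=S_{\hat\jmath}-S_{j_*}$. If $\hat\jmath\ne j_*$, the vector $v=v_{\hat\jmath j_*}$ enters both scores, so

$$|v^TA\Delta Av|\le R_{\hat\jmath}+R_{j_*}\le2(\mathrm{OPT}+\varepsilon_N).$$

Apply Lemmas 1 and 2 to $G_{\hat\jmath j_*}$. By the choice of $v$,

$$\theta|v^TA\Delta Av|\ge\theta|v^T\Delta v|-\omega\|\Delta\|_2\ge(1-\omega)\|\Delta\|_2.$$

Therefore

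$$\|\Delta\|_2\le\frac{2\theta}{1-\omega}(\mathrm{OPT}+\varepsilon_N),\tag{10}$$

and this also holds if $\hat\jmath=j_*$. The triangle inequality completes the proof. ∎

*Proof of Theorem 2.* With probability at least $1-\delta$, both (10) and $\|\hat\Gamma-\Gamma\|_{\max}\le\varepsilon_1$ hold. Since $M\circ\Delta=\Delta$,

$$\tilde\Sigma-S_{j_*}=M\circ\big\{(\hat\Gamma-\Gamma)+A(\Sigma-S_{j_*})A+(\Delta-A\Delta A)\big\}.$$

Lemmas 2 and 3, together with (10) and $\varepsilon_N\le N\varepsilon_1$, give

$$\|\tilde\Sigma-S_{j_*}\|_2\le\theta(N\varepsilon_1+\mathrm{OPT})+\omega\|\Delta\|_2\le\theta\,\frac{1+\omega}{1-\omega}(\mathrm{OPT}+N\varepsilon_1).$$

Adding $\|S_{j_*}-\Sigma\|_2=\mathrm{OPT}$ proves the theorem. ∎

### S.3. Proofs of Theorem 3 and Corollaries 1 and 2

*Proof of Theorem 3.* Define $\Sigma^\pm=I\pm(1+\beta)t\,ee^T$. The matrix $\Sigma^\pm-S_\pm$ has eigenvalue $\pm t$ on $e$ and norm at most $t$ on $e^\perp$. Thus

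$$\|\Sigma^\pm-S_\pm\|_2=t.\tag{11}$$

A rule $\hat\Sigma$ defines a test, which reports $+$ if $e^T\hat\Sigma e>1$ and $-$ otherwise. For a selector, $e^T\hat\Sigma e$ equals $1+\beta t$ or $1-\beta t$. Evaluating quadratic forms at $e$ shows that

$$\|\hat\Sigma-\Sigma^\pm\|_2\ge Ft\quad\text{whenever the test reports }\mp.\tag{12}$$

(a) Here $\Sigma^\pm=I\pm ee^T/2$. Under both $N(0,\Sigma^+)$ and $N(0,\Sigma^-)$, we have $\mathbf Z\sim N(0,A)$. The two error probabilities of the test therefore sum to one. Now apply (11) and (12).

(b) Let $\mathbf Y^-\sim N(0,\Sigma^-)$ and $\mathbf Y^+=\mathbf Y^-+\zeta\mathbf 1$. Here $\zeta$ is independent of $\mathbf Y^-$, takes each of the values $\pm\sqrt p$ with probability $1/(2p^2)$, and is zero otherwise. Then $E\zeta^2=1/p$ and $E\zeta^4=1$. Hence $\mathbf Y^+$ has covariance $\Sigma^+$ and coordinatewise fourth moments at most $3+6/p+1\le7$. The two samples can be coupled to agree with probability at least $1-n/p^2$, so the error probabilities sum to at least this number.

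(c) Let $\mathbf Z^\pm$ have the mixture law

$$(1-t^2)\,N\big(0,(1+t)^{-1}A\big)+t^2\,N\big(0,t^{-1}A(I\pm Q)A\big).$$

Its covariance is $A\pm tAQA$, and its fourth moment in any unit direction is at most $3+12$. Set $\mathbf Y^\pm=\mathbf Z^\pm+\sqrt{1\pm\beta t}\,ge$, where $g$ is an independent standard normal variable. Then $\mathbf Y^\pm$ has covariance $S_\pm$, so $\mathrm{OPT}=0$.

The two samples of compositions can be coupled to agree with probability at least $(1-t^2)^n\ge\exp(-2nt^2)=2\delta$. One of the two error probabilities is therefore at least $\delta$. An error implies $\|\hat\Sigma-S_\pm\|_2\ge\beta t$. ∎

*Proof of Corollary 1.* For the upper bounds, fix $k$, take $\delta=1/p$, and take the smallest $L$ allowed in Theorem 2. Then $\omega$ and both remainders tend to zero. By (6), $k$ can be chosen to give any factor above the stated value.

For the lower bounds we use Friedman's theorem (Friedman 2008; see also Bordenave 2020). For fixed $d\ge3$ and $\mu>2\sqrt{d-1}$, and for all large even $p$, there is a simple $d$-regular graph on $p$ vertices whose adjacency matrix has norm at most $\mu$ on $e^\perp$. Thus $\beta$ can be fixed arbitrarily close to $\theta_d$. For $d=2$, a cycle gives $\beta=1=\theta_2$.

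If $C$ is below the stated value, choose $\beta$ so that $F>C$. By Theorem 3(a), the error exceeds $C\cdot\mathrm{OPT}$ by at least the fixed amount $(F-C)t$ with probability at least $1/2$. Hence $C$ is not attainable. ∎

*Proof of Corollary 2.* Put $d=2r$, fix $k$, and let

$$\Psi(S)=\max_{|B|\le N}\|(ASA-\hat\Gamma)_{BB}\|_2.$$

Choose $\hat\Sigma$ in the given set to minimize $\Psi$ up to $1/n$. With $L$ a large multiple of $\log p$, the bound $\|\hat\Gamma-\Gamma\|_{\max}\le\varepsilon_1$ holds with probability tending to one. On this event, $\Psi(S)\le\|S-\Sigma\|_2+N\varepsilon_1$ for every $S$. For $S$ in the set, the graph of $\hat\Sigma-S$ has maximum degree at most $d$. Lemmas 1 and 2 give

$$(1-\omega)\|\hat\Sigma-S\|_2\le\theta\{2\Psi(S)+1/n\}.$$

The triangle inequality and (6) yield the upper bound.

For the lower bound, take a connected $2r$-regular graph as in the preceding proof, with $p$ even. Coloring the edges alternately along an Euler circuit splits it into two $r$-regular graphs. Write $Q=Q_1+Q_2$ accordingly, and let $t=1/\{2(1+2\beta)\}$. The two matrices

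$$I+t(Q_1-Q_2)\pm(1+\beta)t\,ee^T$$

have spectra in $[1/2,3/2]$ and the same clr covariance. They lie within $t$ of $I+2tQ_1$ and $I-2tQ_2$, respectively, and they are $2(1+\beta)t$ apart. Under one of the two centered Gaussian laws, any estimator therefore errs by at least $(1+\beta)t$ with probability at least $1/2$. Since $\beta$ can be taken arbitrarily close to $\theta_{2r}$, the lower bound follows. ∎

### S.4. Proof of Theorem 4

We approximate $\Sigma^\pm$ by random sparse matrices whose compositions are nearly indistinguishable. The construction matches moments. It is related to the lower bounds for estimating a null location from data with sparse shifts (Cai and Jin 2010; Kotekal and Gao 2024).

Set

$$\rho=\sqrt{\frac{\log p}n},\quad K=\lceil12\log p\rceil,\quad\pi=\frac s{4p},\quad m=\frac{\pi\rho}{4K},$$

$$a=pm,\quad t=\frac a{1+\beta},\quad b=2\rho\sqrt{s\log p}.$$

We have $b/a\le416(\log^3p/s)^{1/2}$ and $\rho\le(\log p)/s$. For $C_0$ sufficiently large, the assumptions therefore imply that $p$ is large and that

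$$\rho\le\frac14,\qquad\frac s{208\sqrt{n\log p}}\le a\le\frac1{192},\qquad b\le\frac{\gamma a}{8\beta}.\tag{13}$$

*Step 1: A law with a large atom and vanishing odd moments.* Let $f$ be an odd polynomial of degree at most $K$ with maximum 1 on $[-\rho/2,\rho/2]$. Bernstein's polynomial inequality states that $|f'(x)|\le K(\rho^2/4-x^2)^{-1/2}$. This is at most $4K/\rho$ on $[0,m]$, so $|f(m)|\le\pi$.

By separation, the vector with coordinates $\pi^{-1}(1-\pi)m^l$, for odd $l\le K$, lies in the convex hull of the vectors $(x^l)_l$ with $|x|\le\rho/2$. It is thus the vector of odd moments of a probability law $\nu_1$ on that interval. Consequently,

$$\nu=(1-\pi)\delta_{-m}+\pi\nu_1$$

is supported on $[-\rho/2,\rho/2]$, and its odd moments of order at most $K$ vanish.

*Step 2: The sparse matrices.* Let $V$ be symmetric, with zero diagonal and independent entries of law $\nu$ above the diagonal. Define

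$$\Sigma_V^\pm=I\pm(V+m\mathbf 1\mathbf 1^T)=\Sigma^\pm\pm V.$$

Each off-diagonal entry is nonzero with probability at most $\pi$. The probability that some row has $s$ or more nonzero off-diagonal entries is at most $p\binom ps\pi^s\le p(3/4)^s$.

We use the matrix Bernstein inequality (Tropp 2012). For independent centered symmetric $p\times p$ matrices $X_i$ with $\|X_i\|_2\le\tau$ and $\|\sum_iEX_i^2\|_2\le\sigma^2$, it states that

$$P\Big(\Big\|\sum_iX_i\Big\|_2\ge b\Big)\le2p\exp\Big(-\frac{b^2}{2\sigma^2+2\tau b/3}\Big).$$

Here $\tau=\rho/2$, and we may take $\sigma^2=s\rho^2/8$, which is at least $p(m^2+\pi\rho^2/4)$. Since $s\ge8\log p$,

$$P(\|V\|_2>b)\le2p^{-7}.\tag{14}$$

The same bound holds if fixed entries of $V$ are negated or set to zero.

Let $\mathcal E$ be the event that $\|V\|_2\le b$ and that $\Sigma_V^\pm$ has at most $s$ nonzero entries per row. For large $C_0$, $P(\mathcal E)\ge0.99$. On $\mathcal E$, the spectrum of $\Sigma_V^\pm$ lies in $[1/2,3/2]$. Also $A\Sigma_V^\pm A=A(I\pm V)A$, so $N(0,\Sigma_V^\pm)$ and $N(0,I\pm V)$ generate the same law of compositions.

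*Step 3: Indistinguishability.* Fix a test. Let $g(U)$ be its probability of reporting $+$ when $\mathbf Y\sim N(0,I+U)$, if $\|U\|_2\le1/2$, and put $g(U)=0$ otherwise. We claim that

$$|Eg(V)-Eg(-V)|\le2p^{-4}.\tag{15}$$

Pass from $V$ to $-V$ by negating one symmetric pair of entries at a time. At a given step, condition on all other entries. They form a matrix $U$, and $\|U\|_2\le1/4$ except with probability $2p^{-7}$, by (14). Let $H$ have ones at the current pair and zeros elsewhere, and put $h(x)=g(U+xH)$ for $|x|\le\rho/2$.

Suppose that $\|U\|_2\le1/4$. The matrix $(I+U)^{-1/2}H(I+U)^{-1/2}$ has two nonzero eigenvalues $\eta_1,\eta_2$, each of absolute value at most $4/3$. After a linear change of variables that does not depend on $x$, an observation has independent normal coordinates with variances $1+x\eta_1,\,1+x\eta_2,\,1,\dots,1$.

Replace $x$ by a complex number $z$ with $|z|\le\rho$, and let $w=z\eta_i$, so that $|w|\le1/3$. The normal density with variance $1+w$ is analytic in $z$, and the integral of its modulus is

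$$\Big(\frac{|1+w|}{1+\operatorname{Re}w}\Big)^{1/2}=\Big\{1+\frac{(\operatorname{Im}w)^2}{(1+\operatorname{Re}w)^2}\Big\}^{1/4}\le\exp\Big(\frac{9|w|^2}{16}\Big)\le\exp(\rho^2).$$

Gaussian domination justifies differentiation under the integral. Hence $h$ extends analytically to a neighborhood of $|z|\le\rho$, and $|h(z)|\le\exp(2n\rho^2)=p^2$ on this disk.

By Cauchy's estimate, the $l$th Taylor coefficient of $h$ has modulus at most $p^2\rho^{-l}$. The even terms cancel in $h(x)-h(-x)$, and the odd terms of degree at most $K$ integrate to zero under $\nu$. Therefore

$$\Big|\int\{h(x)-h(-x)\}\,d\nu(x)\Big|\le2p^2\sum_{l>K}2^{-l}\le2p^{-6}.$$

Each step changes the expectation by at most $2p^{-6}+2p^{-7}$. There are fewer than $p^2/2$ steps, which proves (15).

*Step 4: Conclusion.* Apply (15) to the test in (12), with a uniformly random sign. The probability that $V\in\mathcal E$ and the test errs is at least $1/2-p^{-4}-0.01>1/3$. Hence there are a sign and a realization $V\in\mathcal E$ for which the test errs with probability at least $1/3$.

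For the corresponding $\Sigma=\Sigma_V^\pm$, (11) gives $\mathrm{OPT}\le t+b$. When the test errs, (12) gives $\|\hat\Sigma-\Sigma\|_2\ge Ft-b$. Since $Ft\ge a$ and $1+F\le4\beta$,

$$\|\hat\Sigma-\Sigma\|_2-(1-\gamma)F\cdot\mathrm{OPT}\ge\gamma Ft-(1+F)b\ge\gamma a/2.$$

By (13), the theorem holds with $c_0=1/416$. ∎

### S.5. Proof of Proposition 1

Let $S_*$ be a best candidate in the Frobenius norm. Put $\Delta=S_{\check\jmath}-S_*$ and $\Xi=S_*-\Sigma$, and write $x=\|\Delta+\Xi\|_F$ and $y=\|\Xi\|_F$. The map $X\mapsto AXA$ is an orthogonal projection, and

$$\|\Delta-A\Delta A\|_F^2\le2\|\Delta e\|^2\le\phi^2\|\Delta\|_F^2.$$

Let $\eta$ be the Frobenius norm of $\bar\Gamma-\Gamma$ restricted to the diagonal and edges of the common graph. Since $A\bar\Gamma A=\bar\Gamma$, the definition of $\check\jmath$ gives

$$\|A\Delta A\|_F^2+2\langle A\Delta A,\Xi\rangle\le2\langle\Delta,\bar\Gamma-\Gamma\rangle\le2\eta\|\Delta\|_F.$$

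It follows that $x^2-y^2\le\|\Delta\|_F(2\eta+\phi^2\|\Delta\|_F+2\phi y)$. Using $\|\Delta\|_F\le x+y$, we obtain

$$(1-\phi^2)x\le(1+\phi)^2y+2\eta.$$

Finally, $E\eta^2\le2p(d+1)\kappa_1^2/\lfloor n/2\rfloor\le6p(d+1)\kappa_1^2/n$. Taking expectations proves the result. ∎

## References

Aitchison, J. (1982), "The Statistical Analysis of Compositional Data," *Journal of the Royal Statistical Society*, Series B, 44, 139–160.

Bickel, P. J., and Levina, E. (2008), "Covariance Regularization by Thresholding," *The Annals of Statistics*, 36, 2577–2604.

Boileau, P., Hejazi, N. S., van der Laan, M. J., and Dudoit, S. (2023), "Cross-Validated Loss-Based Covariance Matrix Estimator Selection in High Dimensions," *Journal of Computational and Graphical Statistics*, 32, 601–612.

Bordenave, C. (2020), "A New Proof of Friedman's Second Eigenvalue Theorem and Its Extension to Random Lifts," *Annales Scientifiques de l'École Normale Supérieure*, 53, 1393–1439.

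Bousquet, O., Kane, D., and Moran, S. (2019), "The Optimal Approximation Factor in Density Estimation," in *Conference on Learning Theory*.

Cai, T. T., and Jin, J. (2010), "Optimal Rates of Convergence for Estimating the Null Density and Proportion of Nonnull Effects in Large-Scale Multiple Testing," *The Annals of Statistics*, 38, 100–145.

Cai, T., and Liu, W. (2011), "Adaptive Thresholding for Sparse Covariance Matrix Estimation," *Journal of the American Statistical Association*, 106, 672–684.

Cao, Y., Lin, W., and Li, H. (2019), "Large Covariance Estimation for Compositional Data via Composition-Adjusted Thresholding," *Journal of the American Statistical Association*, 114, 759–772.

Chen, X., Tessera, R., Wang, X., and Yu, G. (2008), "Metric Sparsification and Operator Norm Localization," *Advances in Mathematics*, 218, 1496–1511.

Devroye, L., and Lugosi, G. (2001), *Combinatorial Methods in Density Estimation*, New York: Springer.

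Fang, Y., Wang, B., and Feng, Y. (2016), "Tuning-Parameter Selection in Regularized Estimations of Large Covariance Matrices," *Journal of Statistical Computation and Simulation*, 86, 494–509.

Friedman, J. (2008), "A Proof of Alon's Second Eigenvalue Conjecture and Related Problems," *Memoirs of the American Mathematical Society*, 195, no. 910.

Furrer, R., and Bengtsson, T. (2007), "Estimation of High-Dimensional Prior and Posterior Covariance Matrices in Kalman Filter Variants," *Journal of Multivariate Analysis*, 98, 227–255.

Goldenshluger, A. (2009), "A Universal Procedure for Aggregating Estimators," *The Annals of Statistics*, 37, 542–568.

He, Y., Liu, P., Zhang, X., and Zhou, W. (2021), "Robust Covariance Estimation for High-Dimensional Compositional Data with Application to Microbial Communities Analysis," *Statistics in Medicine*, 40, 3499–3515.

Kotekal, S., and Gao, C. (2024), "Optimal Estimation of the Null Distribution in Large-Scale Inference," arXiv:2401.06350.

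Li, D., Srinivasan, A., Chen, Q., and Xue, L. (2023), "Robust Covariance Matrix Estimation for High-Dimensional Compositional Data with Application to Sales Data Analysis," *Journal of Business & Economic Statistics*, 41, 1090–1100.

Lubotzky, A., Phillips, R., and Sarnak, P. (1988), "Ramanujan Graphs," *Combinatorica*, 8, 261–277.

Mahalanabis, S., and Štefankovič, D. (2008), "Density Estimation in Linear Time," in *Conference on Learning Theory*.

Nilli, A. (1991), "On the Second Eigenvalue of a Graph," *Discrete Mathematics*, 91, 207–210.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Yatracos, Y. G. (1985), "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy," *The Annals of Statistics*, 13, 768–774.
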